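\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{main}{Main Result}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\TW}{\mathrm{TW}}

\begin{document}
\title{The Crawford Number of a Definite Pencil under Gaussian Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
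This paper studies the Crawford number of a definite pencil $(A,B)$ after independent multiples of Gaussian unitary ensemble matrices, of equal size, are added to $A$ and $B$. For every dimension, pencil and noise level, we show that one convex program locates the perturbed Crawford number. The same program gives the noise level at which definiteness is lost and, below that level, the variance up to absolute constants. Its optimizer also selects the limit law. If the optimizer is spread out, the law is a rectified Tracy--Widom distribution. If one of its eigenvalues dominates, the law is that of the distance from a Gaussian point to an explicit convex set, and it is a rectified Gaussian when the original Crawford number is large compared with the fluctuations. This answers a question of Demmel, Dumitriu and Schneider. Between these two regimes we obtain only the location and scale, and we show that the optimizer does not determine the law. No bounds on norms, spectral gaps or the curvature of the numerical range are assumed. The results extend to the margin of a strictly feasible homogeneous linear matrix inequality in a fixed number of variables, and the Tracy--Widom law allows this number to grow slowly.
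\end{abstract}

{\small
\textbf{Keywords:} Definite matrix pencil, Crawford number, Gaussian unitary ensemble, Tracy--Widom distribution, numerical range, linear matrix inequality

\textbf{MSC Class:} 15A22, 15A60, 60B20, 65F15}

\section{Introduction}\label{section: intro}

A pair of $n\times n$ Hermitian matrices $(A,B)$ is a \textit{definite} pencil if its \textit{Crawford number}
\begin{equation}\label{eqn: crawford}
\gamma(A,B)=\min_{\|x\|_2=1}|x^H(A+iB)x|=\max_{\theta}\big[\lmin(\cos(\theta)A+\sin(\theta)B)\big]_+
\end{equation}
is positive. This number is the distance from $(A,B)$ to the nearest indefinite pencil, and its reciprocal controls the sensitivity of the eigenvalues \cite{Stewart}.

The eigensolver of Demmel, Dumitriu and Schneider \cite{DDS} begins by replacing $(A,B)$ with
\begin{equation}\label{eqn: model}
(\widetilde A,\widetilde B)=(A+\mu Z_1,B+\mu Z_2),
\end{equation}
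where $Z_1,Z_2$ are drawn independently from the Gaussian unitary ensemble $\text{GUE}(n)$, with entries of variance $1/n$. Its guarantees depend on $\widetilde\gamma=\gamma(\widetilde A,\widetilde B)$. The bounds in \cite{DDS} place $\widetilde\gamma$ between $\gamma(A,B)-O(\mu)$ and roughly $\gamma(A,B)+O(\mu/\sqrt n)$, which leads to the restriction $\mu<\gamma(A,B)/(12\sqrt2)$. The experiments there tolerate much larger $\mu$ and suggest that $\widetilde\gamma$ is close to a rectified Gaussian, meaning the positive part of a normal variable. No proof was found. Two questions result.
\begin{enumerate}
\item How much noise can a given pencil absorb before it becomes indefinite?
\item What is the distribution of $\widetilde\gamma$, and when is it a rectified Gaussian?
\end{enumerate}

Since an eigensolver must accept any input, we want answers that are uniform over all pencils. They come from relaxing $xx^H$ in \eqref{eqn: crawford} to a density matrix $W^2$ and adding a regularizer. With $\tau=\mu/\sqrt n$, set
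\begin{equation}\label{eqn: program}
\gamma_*=\min\Big\{\big|\tr\big((A+iB)W^2\big)\big|-2\tau\tr W\;:\;W\succeq0,\ \tr W^2=1\Big\}.
\end{equation}
The objective is strictly convex in $W^2$. From its unique minimizer $W_*$ we take a scale and a shape parameter,
\begin{equation}\label{eqn: parameters}
\sigma_*=\tau(\tr W_*^3)^{1/3}\in[\mu n^{-2/3},\mu n^{-1/2}],\qquad
\alpha_*=\frac{\|W_*\|_2}{(\tr W_*^3)^{1/3}}\in[n^{-1/3},1].
\end{equation}
Along a sequence of problems, write $X\simeq Y$ if $\sup_y|\PP[X\le y]-\PP[Y\le y]|\to0$. For nonnegative variables this includes the atom at zero, which for $\widetilde\gamma$ is the probability of losing definiteness. Let $\TW$ have the GUE Tracy--Widom distribution \cite{TW}.

\begin{main}
Let $(A,B)$ be definite and let $\mu>0$. There are absolute constants $C,c>0$ such that, for all $x\ge0$,
$$\PP\big[\gamma_*-x\sigma_*\le\widetilde\gamma\le(\gamma_*+x\sigma_*)_+\big]\ge1-Ce^{-cx},$$
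and $c\sigma_*^2\le\Var\widetilde\gamma\le C\sigma_*^2$ whenever $\gamma_*\ge0$. Along any sequence of dimensions, definite pencils and noise levels, the following hold.
\begin{enumerate}
\item If $\alpha_*\to0$, then $\widetilde\gamma\simeq(\gamma_*-\sigma_*\TW)_+$.
\item If $\alpha_*\to1$, then $\widetilde\gamma\simeq\dist(\sigma_*g,\mathcal N)$, where $g$ is a standard Gaussian vector in $\R^2$ and $\mathcal N$ is the convex set \eqref{eqn: N}. If also $\gamma(A,B)/\sigma_*\to\infty$, then $\widetilde\gamma\simeq(\gamma_*+2\sigma_*+\sigma_*g_1)_+$.
\end{enumerate}
\end{main}

Solving $\gamma_*=0$ gives the critical noise level
\begin{equation}\label{eqn: mu_c}
\mu_c=\frac{\sqrt n}{2}\min\left\{\frac{|\tr((A+iB)W^2)|}{\tr W}\;:\;W\succeq0,\ \tr W^2=1\right\},
\end{equation}
which lies between $\gamma(A,B)/2$ and $\sqrt n\,\gamma(A,B)/2$. The transition at $\mu_c$ is sharp whenever $\mu_c=o(\sqrt n\,\gamma(A,B))$ (Corollary \ref{cor: threshold}). Table \ref{tab: summary} compares these statements with the earlier ones.

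\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|lll}
Source & Location of $\widetilde\gamma$ & Noise level & Limit law\\
\hline
\cite{DDS} & $\gamma(A,B)+O(\mu)$ & $\mu<\gamma(A,B)/(12\sqrt2)$ suffices & Experiments only\\
This paper & $(\gamma_*)_++O(\sigma_*)$ & Transition at $\mu_c$ & Proved for $\alpha_*\to0$ or $1$
\end{tabular}
\caption{Guarantees for the perturbed Crawford number.}\label{tab: summary}
\end{table}

We prove the Main Result for $d$ matrices in place of two (Theorem \ref{thm: main}). The Crawford number then becomes the margin by which the linear matrix inequality $\sum_iu_iA_i\succ0$ is feasible. The Tracy--Widom law holds as long as $\alpha_*\to0$ and $d\le\alpha_*^{-1/100}$.

For a single matrix $H+\mu Z$, much is known. The edge of the spectrum is predicted by free probability \cite{Biane,Lehner}, with error $O(\mu n^{-1/4}\log^{3/4}n)$ for arbitrary $H$ \cite{BCSV}. Under hypotheses on the spectrum of $H$, the fluctuations are Tracy--Widom at a regular edge and Gaussian at a simple outlier \cite{Peche,Shcherbina,CP}, with the transition of \cite{BBP} in between. Eigenvector concentration is known for Wigner matrices at the edge \cite{CEH} and for regular deformations in the bulk \cite{Benigni}. For numerical ranges, Collins et al.\ \cite{Collins} found the limiting disk of the Ginibre ensemble. The closest work to ours is that of Bao and Cipolloni \cite{BC}, who optimize an extreme eigenvalue over an angle and obtain, among other results, Tracy--Widom-type limits for the numerical radii of elliptic random matrices.

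The difficulty here is the maximum in \eqref{eqn: crawford}. It runs over noncommuting matrices that may vary arbitrarily fast with $\theta$, and an outlier may leave the spectrum arbitrarily close to the optimal angle. We handle this with an inequality for the lowest eigenvector $x$ of $H+\mu Z$, valid for every $H$ (Theorem \ref{thm: eigenvector}). It bounds the fluctuation of $x^HKx$, the slope of $\lmin$ in the direction $K$, by the curvature of the deterministic edge in that direction. The constant is small when $\alpha_*$ is near $0$ or $1$. Concavity limits the total curvature, so no smoothness assumption is needed.

Section \ref{section: background} collects background and deterministic estimates. Section \ref{section: one matrix} treats a single perturbed matrix, and Section \ref{section: crawford} proves the main results. Section \ref{section: examples} gives examples. An integral formula used in Section \ref{section: one matrix} is derived in Appendix \ref{section: appendix}.

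\subsection{Notation}
We write $A^H$ for the Hermitian transpose, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $t_+=\max\{t,0\}$. On $\R^d$, $|u|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball and $\hat u=u/|u|$. A \textit{standard} GUE matrix is $G=\sqrt nZ$ with $Z\in\text{GUE}(n)$. Its density is proportional to $e^{-\|G\|_F^2/2}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Background}\label{section: background}

We use two exact formulas for the GUE with an external source. For Hermitian $H$ and $\lambda\in\R$, put
$$\Delta_\lambda(z)=e^{(z-\lambda)^2/2}\det(H-z).$$
Vertical lines are always oriented upward.

\begin{thm}[Br\'ezin and Hikami \cite{BH1}, Johansson \cite{Johansson}]\label{thm: kernel}
For standard $G$, the eigenvalues of $H+G$ form a determinantal process with kernel
$$(\lambda,\lambda')\mapsto\frac1{(2\pi i)^2}\oint dz\int dz'\,\frac{\Delta_{\lambda'}(z')}{\Delta_\lambda(z)}\,\frac1{z'-z},$$
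where $z$ circles the spectrum of $H$ counterclockwise and $z'$ runs over a vertical line that misses this loop.
\end{thm}

\begin{thm}[Br\'ezin and Hikami \cite{BH2}, Desrosiers \cite{Desrosiers}]\label{thm: duality}
For standard $G$, with both integrals over vertical lines,
$$\EE\det(H+G-\lambda)^2=\frac1{4\pi}\iint(z-z')^2\Delta_\lambda(z)\Delta_\lambda(z')\,dz\,dz'.$$
\end{thm}

We also use two facts about Gaussian measure. If $F$ is the distribution function of a convex function of a Gaussian vector and $\Phi$ is the standard normal distribution function, then $\Phi^{-1}\circ F$ is concave (Ehrhard \cite{Ehrhard}). The points of a convex set in $\R^d$ that lie within $\epsilon$ of its boundary have standard Gaussian measure at most $4d^{1/4}\epsilon$ (Ball \cite{Ball}).

\subsection{Weights}

\begin{defn}
A \textit{weight} is a matrix $W\succeq0$ with $\tr W^2=1$. If its eigenvalues are $w_1\ge w_2\ge\cdots$, set
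$$\sigma(W)=\Big(\sum_jw_j^3\Big)^{1/3},\qquad \alpha_j(W)=\frac{w_j}{\sigma(W)},\qquad \beta(W)=\min\Big\{w_1,\Big(\sum_{j\ge2}w_j^3\Big)^{1/3}\Big\}.$$
For Hermitian $H$ there is a unique $s<\lmin(H)$ such that $(H-s)^{-1}$ is a weight. We call this matrix the \textit{weight of $H$}, and we call $\ell(H)=s-\tr(H-s)^{-1}$ the \textit{edge} of $H$.
\end{defn}

Note that $w_2\le\beta\le\sigma\le1\le\tr W$, and that $\beta/\sigma=\min\{\alpha_1,(1-\alpha_1^3)^{1/3}\}$ is small exactly when $\alpha_1$ is near $0$ or $1$. The number $\ell(H)$ is the usual free-probability prediction for $\lmin(H+G)$.

If $V$ is the weight of $H$ and $W$ is any weight, substituting $H=s+V^{-1}$ gives
\begin{equation}\label{eqn: divergence}
\tr(HW^2)-2\tr W-\ell(H)=\|V^{-1/2}(W-V)\|_F^2=:D(W|V).
\end{equation}
Hence $\ell(H)=\min_W[\tr(HW^2)-2\tr W]$. This square-root regularization of $\lmin$ is familiar from spectral sparsification \cite{ALO}.

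\begin{lem}\label{lem: compare}
Let $W,V$ be weights with $V\succ0$, and let $D=D(W|V)$. Then
$$\sigma(V)\le2\sigma(W)+3\big(D\sigma(W)^3\big)^{1/4}\qquad\text{and}\qquad\beta(W)\le\beta(V)+\sqrt{D\beta(V)}.$$
\end{lem}
\begin{proof}
The trace inequality $\tr(V^{-1}W^2)\ge\sum_jw_j^2/v_j$ gives $D\ge\sum_j(w_j-v_j)^2/v_j$. Let $I=\{j:v_j>2w_j\}$. Since $\sum v_j^2=\sum w_j^2$, Cauchy--Schwarz yields
$$\frac34\sum_{j\in I}v_j^2\le\sum_{j\notin I}(w_j^2-v_j^2)\le\sqrt D\,\Big(\sum_{j\notin I}v_j(v_j+w_j)^2\Big)^{1/2}\le\sqrt{18D\sigma(W)^3}.$$
The first claim follows from $\sigma(V)\le2\sigma(W)+(\sum_Iv_j^2)^{1/2}$. For the second, use $w_1\le v_1+\sqrt{Dv_1}$, and note that $(w_j-v_j)_{j\ge2}$ has $2$-norm, and therefore $3$-norm, at most $\sqrt{Dv_2}$.
\end{proof}

\begin{lem}\label{lem: curvature}
Let $W$ be the weight of $H$, let $K$ be Hermitian, and put $\bar K=K-\frac{\tr(W^3K)}{\tr W^3}I$. At $t=0$,
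$$\frac d{dt}\ell(H+tK)=\tr(W^2K),\qquad-\frac{d^2}{dt^2}\ell(H+tK)=2\tr(W^2\bar KW\bar K)=:\kappa(H,K).$$
Moreover, $\|W\bar KW\|_F^2\le2\beta(W)\kappa(H,K)$.
\end{lem}
\begin{proof}
We have $\dot W=-W(K-\dot s)W$, and differentiating $\tr W^2=1$ shows $K-\dot s=\bar K$. Both derivatives follow. In an eigenbasis of $W$,
$$\|W\bar KW\|_F^2=\sum_{i,j}w_i^2w_j^2|\bar K_{ij}|^2,\qquad\kappa=\sum_{i,j}w_iw_j(w_i+w_j)|\bar K_{ij}|^2.$$
For $(i,j)\ne(1,1)$ the ratio of the coefficients is at most $w_2\le\beta$. For the remaining term, $\sum_jw_j^3\bar K_{jj}=0$ and Cauchy--Schwarz give
$$w_1^3\bar K_{11}^2\le(1-\alpha_1^3)\sum_jw_j^3\bar K_{jj}^2\le(1-\alpha_1^3)\kappa.$$
Finally, $w_1(1-\alpha_1^3)\le\beta$.
\end{proof}

\section{The Lowest Eigenpair of a Perturbed Matrix}\label{section: one matrix}

In this section $H$ is an arbitrary Hermitian matrix with weight $W=(H-s)^{-1}$, and $G$ is standard. We write $\sigma=\sigma(W)$ and
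$$\chi=\frac{\ell(H)-\lmin(H+G)}{\sigma}.$$

\subsection{The Eigenvalue}

The first step is a uniform version of the standard steepest descent analysis. The kernels that appear are of the type found in \cite{BBP,BP}. Let
$$\mathcal S=\Big\{\alpha_1\ge\alpha_2\ge\cdots\ge0:\ \sum_j\alpha_j^3\le1\Big\},$$
which is compact under coordinatewise convergence. The finitely supported sequences with $\sum\alpha_j^3=1$ are dense in $\mathcal S$, and each is $\alpha(W)$ for some $H$.

\begin{prop}\label{prop: eigenvalue}
There is a continuous function $(\alpha,b)\mapsto F_\alpha(b)$ from $\mathcal S\times\R$ to $(0,1)$ such that $\PP[\chi\le b]=F_{\alpha(W)}(b)$ for every $H$. The function $F_0$ is the Tracy--Widom distribution function, and $F_{(1,0,\ldots)}(b)=\Phi(b+2)$. For every $H$ and $b\ge0$,
\begin{equation}\label{eqn: tails}
\PP[|\chi|\ge b]\le Ce^{-cb^{3/2}}.
\end{equation}
\end{prop}
\begin{proof}
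For $\alpha\in\mathcal S$ define the entire function
$$E_\alpha(\zeta)=e^{(1-\sum_j\alpha_j^3)\zeta^3/3}\prod_j(1+\alpha_j\zeta)e^{-\alpha_j\zeta+\alpha_j^2\zeta^2/2}.$$
It equals $e^{\zeta^3/3}$ times a product of factors $1+O(\alpha_j^4)$, locally uniformly in $\zeta$. Since $\alpha_j\le j^{-1/3}$, it is jointly continuous in $(\alpha,\zeta)$. For $\alpha=\alpha(W)$ we have $\sum\alpha_j^2=\sigma^{-2}$, and expanding the square gives
\begin{equation}\label{eqn: rescale}
\Delta_{\ell(H)-\sigma b}(s-\zeta/\sigma)=N_b\,E_\alpha(\zeta)e^{-b\zeta},
\end{equation}
with $N_b>0$ independent of $\zeta$. For such $\alpha$,
\begin{equation}\label{eqn: radial}
\frac{\partial}{\partial r}\log|E_\alpha(re^{i\varphi})|=r^2\sum_j\alpha_j^3\,\frac{\cos3\varphi+\alpha_jr\cos2\varphi}{|1+\alpha_jre^{i\varphi}|^2}.
\end{equation}
Both cosines are negative for $\varphi=\pm\pi/3$ and both are positive for $\varphi\in\{0,\pm4\pi/5\}$. In these cases \eqref{eqn: radial} has modulus at least $cr^2/(1+r)$. Therefore
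\begin{equation}\label{eqn: rays}
|E_\alpha(\zeta)|\le Ce^{-c|\zeta|^2}\ \ (\arg\zeta=\pm\tfrac\pi3),\qquad|E_\alpha(\zeta)|^{-1}\le Ce^{-c|\zeta|^2}\ \ (\arg\zeta=0,\pm\tfrac{4\pi}5).
\end{equation}
Also $|E_\alpha(\zeta)|\le e^{|\zeta|^3/3}$ for $\operatorname{Re}\zeta\ge0$. By density, these bounds hold on all of $\mathcal S$.

By Theorem \ref{thm: kernel} and \eqref{eqn: rescale}, the rescaled eigenvalues $(\ell(H)-\lambda_j)/\sigma$ have, up to conjugation, the kernel
$$\mathcal K_\alpha(b,b')=\frac1{(2\pi i)^2}\int d\xi\int d\zeta\,\frac{E_\alpha(\zeta)}{E_\alpha(\xi)}\,\frac{e^{b\xi-b'\zeta}}{\zeta-\xi}.$$
Here $\xi$ runs upward along the rays $\arg\xi=\pm4\pi/5$, and $\zeta$ runs upward along the boundary of $\{|\arg\zeta|\le\pi/3,\ \operatorname{Re}\zeta\ge h\}$ for any $h\ge1$. The deformation is allowed because $E_{\alpha(W)}$ is a polynomial times the exponential of a quadratic with positive leading coefficient. The formula makes sense for every $\alpha\in\mathcal S$. Taking $h=1$, we find
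$$|\mathcal K_\alpha(b+t,b+t')|\le Ce^{C|b|^2}e^{-t'}\qquad(b\in{\mathbb C},\ t,t'\ge0).$$
By Hadamard's inequality, the Fredholm series $F_\alpha(b)=\det(I-\mathcal K_\alpha)_{L^2(b,\infty)}$ is entire in $b$ and jointly continuous. By density it is nondecreasing on $\R$ with values in $[0,1]$. The kernel $\mathcal K_0$ is the Airy kernel. The sequence $(1,0,\ldots)$ comes from $n=1$, where $\ell(H)=H-2$. For $b\ge9$, the choice $h=\sqrt b/3$ gives
\begin{equation}\label{eqn: right tail}
1-F_\alpha(b)\le\int_b^\infty\mathcal K_\alpha(t,t)\,dt\le Ce^{3h^3-hb}\le Ce^{-cb^{3/2}}.
\end{equation}

Next we show that no $F_\alpha$ is identically $1$. Suppose one is, and take matrices whose parameters tend to $\alpha$. The number of rescaled eigenvalues above any fixed $b$ tends to zero in probability and has bounded second moment. Its mean therefore tends to zero, and so $\mathcal K_\alpha(b,b)\equiv0$. This excludes $\alpha=0$. Differentiating in $b$ gives
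$$\int E_\alpha(\zeta)e^{-b\zeta}\,d\zeta\cdot\int E_\alpha(\xi)^{-1}e^{b\xi}\,d\xi\equiv0,$$
so one of these entire functions vanishes identically. For $\pi/3\le|\arg\zeta|\le\pi/2$, the computation in \eqref{eqn: radial} shows that every factor of $E_\alpha$ has modulus at most $1$, and the factor with $\alpha_1>0$ has Gaussian decay. The first contour can thus be moved to the imaginary axis, where the integral is the Fourier transform of a nonzero function. In the second integral, move the tip of the contour just past the pole $-1/\alpha_1$. The result is $e^{-b/\alpha_1}$ times a nonzero polynomial, plus a term that is exponentially smaller as $b\to\infty$. Neither function vanishes identically, a contradiction.

Each $F_\alpha$ is therefore analytic, monotone and nonconstant, so it takes values in $(0,1)$. By compactness, $\Phi^{-1}(F_\alpha(0))\le M$ for an absolute $M$. By \eqref{eqn: right tail}, $\Phi^{-1}(F_\alpha(b_0))\ge M+1$ for an absolute $b_0>0$. Since $\chi$ is a convex function of $G$, Ehrhard's inequality, used as in \cite{PV}, gives $\PP[\chi\le-b]\le\Phi(M-b/b_0)$ for $b\ge0$. This completes \eqref{eqn: tails}.
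\end{proof}

\subsection{The Eigenvector}

For a matrix $S$, define a linear functional on polynomials in the entries of $xx^H$ by Wick's rule,
\begin{equation}\label{eqn: wick}
\Big\langle\prod_{k=1}^qx^HM_kx\Big\rangle_S=\sum_{\pi}\ \prod_{(k_1\cdots k_r)\text{ a cycle of }\pi}\tr(SM_{k_1}\cdots SM_{k_r}),
\end{equation}
where $\pi$ runs over the permutations of $\{1,\ldots,q\}$. For $S\succ0$ this is the expectation over a complex Gaussian vector with covariance $S$. The next formula is proved in Appendix \ref{section: appendix}. Its prefactor does not depend on $n$.

\begin{prop}\label{prop: formula}
Let $(\lambda_j,x_j)$ be the eigenpairs of $H+G$ with $\|x_j\|_2=1$, let $P$ be a polynomial in the entries of $xx^H$, and let $R_k=(H-z_k)^{-1}$. The measure $\EE\sum_jP(x_j)\delta_{\lambda_j}$ has density
$$\frac1{16\pi^3i}\int(z_2-z_1)(z_3-z_4)^2\,\frac{\Delta_\lambda(z_3)\Delta_\lambda(z_4)}{\Delta_\lambda(z_1)\Delta_\lambda(z_2)}\,\big\langle P(x)\,x^HR_3x\;x^HR_4x\big\rangle_{R_1R_2}\,dz_1\cdots dz_4$$
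at $\lambda$. Here $z_1\in\R-i$ and $z_2\in\R+i$ run from left to right, and $z_3,z_4$ run over vertical lines.
\end{prop}

\begin{thm}\label{thm: eigenvector}
Let $x$ be a unit eigenvector for $\lmin(H+G)$. For every Hermitian $K$ and every $p\ge1$,
$$\big\|x^HKx-\tr(W^2K)\big\|_{L^p}\le Cp^5\|W\bar KW\|_F\le Cp^5\sqrt{\beta(W)\,\kappa(H,K)}.$$
\end{thm}
\begin{proof}
The second inequality is Lemma \ref{lem: curvature}. For the first, put $N=W\bar KW$ and $T=W/\sigma$, so that
$$\tr T^3=1,\qquad\|T^2\|_F\le1,\qquad\tr(TN)=0.$$
We may assume $\|N\|_F=1$. On the unit sphere, the quantity of interest equals $Q(x)=x^H\bar Kx-\tr N$. Apply Proposition \ref{prop: formula} to $P=Q^q$ with $q$ even, and substitute
$$\lambda=\ell(H)-\sigma b,\qquad z_k=s-\zeta_k/\sigma,\qquad x=Wy.$$
Then $R_k=WS_k$ with $S_k=(I+\zeta_kT)^{-1}$. The differentials and differences contribute $\sigma^{-7}$, the two quadratic forms contribute $\sigma^6$, and $d\lambda$ contributes $\sigma$, so all powers of $\sigma$ cancel. Move $\zeta_3,\zeta_4$ to the rays $\arg\zeta=\pm\pi/3$. Move each of $\zeta_1,\zeta_2$, within its own half plane, to the union of $[0,\infty)$ and a ray $\arg\zeta=\pm4\pi/5$. No pole is crossed, since the integrand is entire in $\zeta_3,\zeta_4$ and its poles in $\zeta_1,\zeta_2$ are negative. By \eqref{eqn: rescale} and \eqref{eqn: rays}, with $r=1+\sum_k|\zeta_k|$, the density in $b$ is at most
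\begin{equation}\label{eqn: density bound}
C\int r^3e^{-cr^2+|b|r}\,\Big|\big\langle(y^HNy-\tr N)^q\;y^HT^3S_3y\;y^HT^3S_4y\big\rangle_{S_1S_2}\Big|\,|d\zeta_1|\cdots|d\zeta_4|.
\end{equation}

On these contours $\|S_k\|_2\le C$. Expand the bracket by \eqref{eqn: wick}. Subtracting $\tr N$ affects only the cycles consisting of a single $N$, whose value becomes $\tr((S_1S_2-I)N)$. Since
$$S_1S_2-I=-(\zeta_1+\zeta_2)T+T^2(\zeta_1^2S_1+\zeta_2^2S_2+\zeta_1\zeta_2S_1S_2)$$
and $\tr(TN)=0$, this value has modulus at most $Cr^2$. Any other cycle contains either a factor $T^3$, of trace norm $1$, or two factors $N$, of Frobenius norm $1$. If its length is $k$, its value is at most $C^k$. The bracket is thus at most $(q+2)!\,(Cr^2)^{q+2}$, and \eqref{eqn: density bound} is at most $(Cq)^{2q}e^{Cb^2}$.

As $Q^q\ge0$, we may discard all eigenpairs but the lowest. For integers $j\ge1$ this gives
$$\EE\big[Q^q\mathbf 1_{|\chi|\le j}\big]\le(Cq)^{2q}e^{Cj^2}.$$
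Taking for $q$ the least even integer above $2p+j^2$, we get $\|Q\mathbf 1_{|\chi|\le j}\|_{L^{2p}}\le C(p+j^2)^2$. By H\"older's inequality and \eqref{eqn: tails},
$$\|Q\|_{L^p}\le\sum_{j\ge1}C(p+j^2)^2\,\PP[|\chi|\ge j-1]^{1/(2p)}\le C\sum_{j\ge1}(p+j^2)^2e^{-cj/p}\le Cp^5.$$
\end{proof}

\section{The Perturbed Crawford Number}\label{section: crawford}

Let $\mathbf A=(A_1,\ldots,A_d)$ be Hermitian. Put $H(u)=\sum_iu_iA_i$ and $\mathbf m(W)=(\tr(A_iW^2))_{i\le d}$, and define
$$\gamma(\mathbf A)=\max_{u\in\mathbb B}\lmin(H(u))=\min_W|\mathbf m(W)|.$$
The second equality is the minimax theorem. For $d=2$ this is the Crawford number. We call $\mathbf A$ \textit{definite} if $\gamma(\mathbf A)>0$. Let $\widetilde\gamma=\gamma(A_1+\mu Z_1,\ldots,A_d+\mu Z_d)$ for independent $Z_i\in\text{GUE}(n)$. As in the introduction, let $\gamma_*$ and $W_*$ be the minimum and minimizer over weights of
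$$J(W)=|\mathbf m(W)|-2\tau\tr W,\qquad\tau=\mu/\sqrt n,$$
and define $\sigma_*,\alpha_*$ by \eqref{eqn: parameters}. Finally, let
\begin{equation}\label{eqn: N}
\mathcal N=\bigcup_W\big\{z\in\R^d:\ |z-\mathbf m(W)|\le2\tau\tr W-2\sigma_*\big\}.
\end{equation}
This set is convex because the centers are linear in $W^2$ and the radii are nonnegative and concave in $W^2$.

\begin{thm}\label{thm: main}
Let $\mathbf A$ be definite and let $\mu>0$.
\begin{enumerate}
\item For $x\ge Cd\log(2d)$, we have $\gamma_*-x\sigma_*\le\widetilde\gamma\le(\gamma_*+x\sigma_*)_+$ with probability at least $1-Ce^{-cx}$. If $\gamma_*\ge0$, then $\Var(\widetilde\gamma)/\sigma_*^2$ lies between two positive constants that depend only on $d$.
\item Along any sequence with $\alpha_*\to0$ and $d\le\alpha_*^{-1/100}$, we have $\widetilde\gamma\simeq(\gamma_*-\sigma_*\TW)_+$.
\item Along any sequence with $\alpha_*\to1$ and $d$ fixed, we have $\widetilde\gamma\simeq\dist(\sigma_*g,\mathcal N)$, where $g$ is standard Gaussian in $\R^d$. If also $\gamma(\mathbf A)/\sigma_*\to\infty$, then $\widetilde\gamma\simeq(\gamma_*+2\sigma_*+\sigma_*g_1)_+$.
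\end{enumerate}
\end{thm}

The Main Result is the case $d=2$, where the restriction on $x$ is absorbed into $C$.

\subsection{Preliminaries}

Dividing $\mathbf A$ by $\tau$, we assume from now on that $\tau=1$. The noise matrices $G_i=\mu Z_i$ are then standard. Put $G(u)=\sum_iu_iG_i$ and
$$L(u)=\lmin(H(u)+G(u)),\qquad f(u)=|u|\,\ell(H(\hat u))=\min_W\big[\mathbf m(W)\cdot u-2|u|\tr W\big].$$
Both functions are concave and positively homogeneous. With $\Gamma=\max_{|u|=1}L(u)$ we have $\widetilde\gamma=\Gamma_+$. Let $V_u$ be the weight of $H(\hat u)$. Since $G(\hat u)$ is standard, Proposition \ref{prop: eigenvalue} applies to $(f(u)-L(u))/(|u|\sigma(V_u))$.

Let $m=|\mathbf m(W_*)|\ge\gamma(\mathbf A)>0$ and $u_*=\mathbf m(W_*)/m$. The norm is differentiable at $\mathbf m(W_*)$, so first-order optimality shows that $W_*$ also minimizes $\mathbf m(W)\cdot u_*-2\tr W$. Thus $W_*=V_{u_*}$ and $f(u_*)=\gamma_*$. By \eqref{eqn: divergence},
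\begin{equation}\label{eqn: drop}
f(u)=\gamma_*-m(1-u\cdot u_*)-D(W_*|V_u)\qquad(|u|=1).
\end{equation}
In particular $\gamma_*=\max_{|u|=1}\ell(H(u))$, so for a pencil \eqref{eqn: program} reduces to a search over one angle.

For a level $y\ge0$, the functions $L_y(u)=L(u)-y|u|$ and $f_y(u)=f(u)-y|u|$ are again concave and homogeneous.

\subsection{Localizing the Maximum}

The next lemma reduces the event $\Gamma>y$ to finitely many directions. The net is fitted to a level set of $f_y$, so its size does not depend on $n$ or on the norms of the $A_i$.

\begin{lem}\label{lem: net}
There is an absolute constant $C_0$ with the following property. Let $W$ be any weight and $\sigma=\sigma(W)$. Let $0<\eta\le1/8$, $a\ge C_0d\log(d/\eta)$ and $y\ge(J(W)-a\sigma)_+$. Then there is a deterministic set
$$\mathcal P\subseteq\{p:\ 3/4\le|p|\le1,\ f_y(p)\ge-a\sigma\},\qquad|\mathcal P|\le e^a,$$
such that, outside an event of probability $Ce^{-ca}$, $\Gamma>y$ implies $L_y(p)\ge-2\eta a\sigma$ for some $p\in\mathcal P$.
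\end{lem}
\begin{proof}
Let $k\ge a$, and let $u\in\mathbb B\setminus\{0\}$ satisfy $f_y(u)\ge-k\sigma$. By \eqref{eqn: divergence}, $f_y(u)\le|u|(J(W)-y-D(W|V_u))$, so $|u|D(W|V_u)\le2k\sigma$. Lemma \ref{lem: compare} gives $|u|\sigma(V_u)\le6k^{1/4}\sigma$, and then \eqref{eqn: tails} gives
\begin{equation}\label{eqn: pointwise}
\PP\big[|L_y(u)-f_y(u)|>k\sigma/4\big]\le Ce^{-ck}.
\end{equation}

The set $\mathcal C=\{u\in\mathbb B:f_y(u)\ge-a\sigma\}$ is a convex body. By John's theorem it contains a parallelepiped $\Pi$ and lies in a translate of $d^{3/2}\Pi$. Consider the lattice whose fundamental cell is a translate of $\eta\Pi$. By homogeneity, $\{u\in\mathbb B:f_y(u)\ge-k\sigma\}\subseteq(k/a)\mathcal C$, so this set contains at most $(2d^2k/\eta)^d$ lattice points. For $C_0$ large, this count is at most $e^{ck/2}$ for all $k\ge a$, with $c\le1$ as in \eqref{eqn: pointwise}. Let $\mathcal P$ consist of the lattice points in the set displayed in the statement.

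Apply \eqref{eqn: pointwise} with $k=a$ at the $2^d$ vertices of $\Pi$. For $k=2a,4a,\ldots$, apply it at the lattice points of $\mathbb B$ where $-k\sigma\le f_y<-k\sigma/2$. Outside an event of probability $Ce^{-ca}$, we obtain
\begin{enumerate}
\item $L_y\ge-2a\sigma$ on $\Pi$, by concavity;
\item $L_y<-a\sigma/2$ at every lattice point of $\mathbb B$ where $f_y<-a\sigma$.
\end{enumerate}
Suppose now that $L_y(u)>0$ for a unit vector $u$. The set $(1-\eta)u+\eta\Pi$ contains a lattice point $p$, and $3/4\le|p|\le1$. By concavity and (1), $L_y(p)\ge-2\eta a\sigma$. By (2), $p\in\mathcal P$.
\end{proof}

\begin{cor}\label{cor: upper}
For any weight $W$ and any $x\ge2C_0d\log(8d)$,
$$\PP\big[\widetilde\gamma>(J(W)+x\sigma(W))_+\big]\le Ce^{-cx}.$$
\end{cor}
\begin{proof}
Take $y=(J(W)+x\sigma)_+$, $\eta=1/8$ and $a=x/2$. Since $f_y(u)\le-x\sigma|u|$, the set $\mathcal P$ is empty.
\end{proof}

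\begin{proof}[Proof of Theorem \ref{thm: main}(1)]
The upper bound is Corollary \ref{cor: upper} with $W=W_*$. The lower bound follows from $\widetilde\gamma\ge L(u_*)$ and \eqref{eqn: tails}. If $\gamma_*\ge0$, these bound the variance from above. They also give $x_0=x_0(d)$ with $\PP[\widetilde\gamma\le\gamma_*+x_0\sigma_*]\ge1/2$. On the other hand,
$$\PP[\widetilde\gamma\ge\gamma_*+(x_0+1)\sigma_*]\ge\min_{\alpha\in\mathcal S}F_\alpha(-x_0-1)>0.$$
Together these bound the variance from below.
\end{proof}

\subsection{Comparing Directions}

In this subsection $\sigma=\sigma_*$, and we assume
\begin{equation}\label{eqn: setting}
a\ge C_1d^2,\qquad\eta=a^{-2},\qquad y\ge0,\qquad|y-\gamma_*|\le a\sigma.
\end{equation}
For a large absolute $C_1$, Lemma \ref{lem: net} applies with $W=W_*$. The weight at a point of $\mathcal P$ may still be very different from $W_*$, so we move each point slightly toward $u_*$. For $p\in\mathcal P$ put $p_t=u_*+t(p-u_*)$, and let $\mathcal U$ be the set of the unit vectors $\hat p_{1-\eta}$.

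We have $|p_{1-\eta}|\ge1/2$. By \eqref{eqn: pointwise}, $L_y(u_*)\ge-2a\sigma$ with probability at least $1-Ce^{-ca}$. In that case $L_y(p)\ge-2\sigma/a$ implies $L_y(p_{1-\eta})\ge-4\sigma/a$ by concavity. Therefore
\begin{equation}\label{eqn: reduction}
\PP\Big[\Gamma>y\ \text{ and }\ L(u)<y-8\sigma/a\text{ for all }u\in\mathcal U\Big]\le Ce^{-ca}.
\end{equation}

\begin{lem}\label{lem: interior}
Let $p\in\mathcal P$ and $\psi(t)=f_y(p_t)$. If $0\le t\le1-\eta$ and $p_t\ne0$, then
$$-2a^3\sigma\le\psi'(t)\le2a\sigma\qquad\text{and}\qquad D(V_{p_t}|W_*)\le4a^3\sigma.$$
\end{lem}
\begin{proof}
The function $\psi$ is concave, at least $-a\sigma$ at $0$ and $1$, and at most $a\sigma$ on $[0,1]$. This gives the lower bound on $\psi'$. For $u\ne0$,
$$\nabla f_y(u)=\mathbf m(V_u)-(2\tr V_u+y)\hat u.$$
At $u_*$ this equals $(\gamma_*-y)u_*$, so $\psi'(t)\le\psi'(0)\le2a\sigma$. With $V=V_{p_t}$, homogeneity and \eqref{eqn: divergence} give
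$$\psi(t)-t\psi'(t)=\nabla f_y(p_t)\cdot u_*\ge\tr(H(u_*)V^2)-2\tr V-y=D(V|W_*)+\gamma_*-y.$$
The bound on $D(V|W_*)$ follows.
\end{proof}

When $m\sigma$ is large and $\beta(W_*)/\sigma$ is small, the random maximum barely exceeds the value at $u_*$.

\begin{prop}\label{prop: freeze}
Assume \eqref{eqn: setting}, $\beta(W_*)\le a^{-40}\sigma$ and $m\sigma\ge a^{20}$. Then
$$\PP[L(u_*)>y]\le\PP[\Gamma>y]\le\PP[L(u_*)\ge y-9\sigma/a]+Ce^{-ca}.$$
\end{prop}
\begin{proof}
Only the second inequality needs proof. Fix $p\in\mathcal P$ and let $\vartheta$ be its angle with $u_*$. By \eqref{eqn: drop}, $\frac34m(1-\cos\vartheta)\le2a\sigma$, so
$$\vartheta\le C\sqrt{a\sigma/m}\le Ca^{-9}\sigma.$$
In particular $|p_t|\ge1/2$ on $[0,1]$. As $t$ runs over $[0,1-\eta]$, the vector $\hat p_t$ traces an arc $u(\theta)$ of a great circle, parametrized by the angle $\theta=\theta(t)$ from $u_*$. Write $V_\theta=V_{u(\theta)}$, $K_\theta=H(u'(\theta))$ and $\kappa_\theta=\kappa(H(u(\theta)),K_\theta)$. By Lemmas \ref{lem: compare} and \ref{lem: interior},
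\begin{equation}\label{eqn: beta along arc}
\beta(V_\theta)\le3a^{-18}\sigma.
\end{equation}

Next we bound the total curvature. Let $h(\theta)=f_y(u(\theta))$. Since $u''=-u$, Lemma \ref{lem: curvature} gives
$$h+h''=-\kappa_\theta-2\tr V_\theta-y\le-\kappa_\theta.$$
For a homogeneous function restricted to a line, $\psi''(t)=|p_t|\,\theta'(t)^2\,(h+h'')$. Cauchy--Schwarz and Lemma \ref{lem: interior} now yield
\begin{equation}\label{eqn: total curvature}
\int\sqrt{\kappa_\theta}\,d\theta\le\int_0^{1-\eta}\sqrt{-2\psi''(t)}\,dt\le3a^{3/2}\sqrt\sigma.
\end{equation}

The function $\theta\mapsto L(u(\theta))$ is Lipschitz. For each $\theta$ the lowest eigenvalue is almost surely simple, with unit eigenvector $x_\theta$, and then
$$\frac d{d\theta}(L-f)(u(\theta))=\big[x_\theta^HK_\theta x_\theta-\tr(V_\theta^2K_\theta)\big]+x_\theta^HG(u'(\theta))x_\theta.$$
The last term is standard normal, because $G(u'(\theta))$ is independent of $G(u(\theta))$. Integrate up to the endpoint $u\in\mathcal U$ of the arc. By Minkowski's inequality, Theorem \ref{thm: eigenvector} with exponent $a$, \eqref{eqn: beta along arc} and \eqref{eqn: total curvature},
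$$\big\|(L-f)(u)-(L-f)(u_*)\big\|_{L^a}\le Ca^5a^{-9}a^{3/2}\sigma+C\sqrt a\,\vartheta\le Ca^{-2}\sigma.$$
By Markov's inequality and a union bound, this difference is at most $\sigma/a$ for all $u\in\mathcal U$, except with probability $e^a(C/a)^a\le e^{-a}$. Since $f(u)\le f(u_*)$, we then have $L(u)\le L(u_*)+\sigma/a$ on $\mathcal U$. Combine this with \eqref{eqn: reduction}.
\end{proof}

When $m\sigma$ stays bounded, the maximizing direction may remain random. In that case the noise acts as a translation.

\begin{prop}\label{prop: translate}
Fix $a$ and $d$. Consider a sequence of problems satisfying \eqref{eqn: setting}, with $\beta(W_*)/\sigma\to0$ and $m\sigma$ bounded. Let $x_*$ be a unit eigenvector for the largest eigenvalue of $W_*$, and let $g=(x_*^HG_ix_*)_{i\le d}$. Then $\sigma\to1$ and, in probability,
$$\max_{u\in\mathcal U}|L(u)-f(u)-\sigma(2+g\cdot u)|\to0.$$
\end{prop}
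\begin{proof}
Since $2\tr W_*=m-\gamma_*\le m+a\sigma$, the product $\sigma\tr W_*$ is bounded. Hence
$$1-w_1^2\le w_2\tr W_*\le\beta(W_*)\tr W_*\to0,$$
and so $\sigma\to1$. As $|\mathcal U|$ is bounded, it suffices to treat one $u\in\mathcal U$ in each problem. Put $V=V_u$ and $K=I-x_*x_*^H$. By Lemma \ref{lem: interior},
$$\|K(V-W_*)\|_F^2\le w_2D(V|W_*)\to0.$$
Thus $\|KV\|_F\to0$, and since $V$ is a weight, $\|V-x_*x_*^H\|_F\to0$. Proposition \ref{prop: eigenvalue}, with the uniform integrability given by \eqref{eqn: tails}, shows that $\EE L(u)-f(u)\to2$.

Let $x$ be the lowest unit eigenvector of $H(u)+G(u)$. The quantities $\tr(V^2K)$, $\tr(V^3K)/\tr V^3$ and $\|VKV\|_F$ tend to zero, so $\EE\,x^HKx\to0$ by Theorem \ref{thm: eigenvector}. The Gaussian Poincar\'e inequality gives
$$\Var(L(u)-g\cdot u)\le\EE\|xx^H-x_*x_*^H\|_F^2=2\,\EE\,x^HKx\to0,$$
which proves the claim.
\end{proof}

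\subsection{The Limit Laws}

We continue to write $\sigma=\sigma_*$. Since $\widetilde\gamma=\Gamma_+$, it suffices to estimate $\PP[\Gamma>y]$ uniformly in $y\ge0$.

\begin{proof}[Proof of Theorem \ref{thm: main}(2)]
Take $a=\alpha_*^{-1/40}$, which eventually exceeds $C_1d^2$. If $|y-\gamma_*|>a\sigma$, part (1) shows that $\PP[\Gamma>y]$ and $\PP[\gamma_*-\sigma\TW>y]$ differ by $o(1)$. Otherwise \eqref{eqn: setting} holds. We have $\beta(W_*)\le w_1=a^{-40}\sigma$. Moreover $1\le w_1\tr W_*$, so
$$m\sigma=\sigma(2\tr W_*+\gamma_*)\ge2/\alpha_*-a\ge a^{20}.$$
Proposition \ref{prop: freeze} therefore applies. By Proposition \ref{prop: eigenvalue}, the distribution function of $(\gamma_*-L(u_*))/\sigma$ tends to the continuous function $F_0$, and hence does so uniformly. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}(3)]
Here $\beta(W_*)/\sigma\to0$. Define the standard Gaussian vector $g$ as in Proposition \ref{prop: translate}, and set
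$$L^\sharp(u)=f(u)+\sigma(2|u|+g\cdot u)=\min_{z\in\mathcal N}(z+\sigma g)\cdot u,\qquad\Gamma^\sharp=\max_{|u|=1}L^\sharp(u).$$
Then $L^\sharp$ is concave and $\Gamma^\sharp_+=\dist(-\sigma g,\mathcal N)$, which has the required law. We note three properties of $\Gamma^\sharp$. First, $|\Gamma^\sharp-\gamma_*|\le\sigma(2+|g|)$. Second, the set of $g$ with $\Gamma^\sharp\le y$ is convex, and at its points farther than $\epsilon$ from the boundary we have $\Gamma^\sharp\le y-\epsilon\sigma$. Ball's bound therefore gives
\begin{equation}\label{eqn: anticoncentration}
\PP[y-\epsilon\sigma<\Gamma^\sharp\le y]\le4d^{1/4}\epsilon\qquad(y\in\R).
\end{equation}
Third, by \eqref{eqn: drop},
\begin{equation}\label{eqn: flat}
0\le\Gamma^\sharp-(\gamma_*+2\sigma+\sigma g\cdot u_*)\le|mu_*+\sigma g|-m-\sigma g\cdot u_*,
\end{equation}
and the right side is $o(\sigma)$ in probability if $m/\sigma\to\infty$. Since $m\ge\gamma(\mathbf A)$, the last assertion of the theorem will follow from the first.

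It remains to show that $\PP[\Gamma>y]-\PP[\Gamma^\sharp>y]\to0$ for any sequence of levels $y\ge0$. We may pass to subsequences. If $|y-\gamma_*|/\sigma\to\infty$, this follows from part (1). So assume that $|y-\gamma_*|/\sigma$ is bounded, and fix a large $a$.

Suppose $m\sigma\to\infty$. Then $m/\sigma\to\infty$ as well, because $\sigma\le1$. By Proposition \ref{prop: eigenvalue} and \eqref{eqn: flat}, both $(L(u_*)-\gamma_*)/\sigma$ and $(\Gamma^\sharp-\gamma_*)/\sigma$ tend in law to $2+g_1$. Proposition \ref{prop: freeze} bounds the limit superior of the absolute difference by $C/a$.

Suppose instead that $m\sigma$ is bounded. By \eqref{eqn: reduction} and Proposition \ref{prop: translate},
$$\PP[\Gamma>y]\le\PP[\Gamma^\sharp>y-9\sigma/a]+Ce^{-ca}+o(1).$$
The derivation of \eqref{eqn: reduction} used only that $L$ is concave, is homogeneous and satisfies \eqref{eqn: pointwise}. The function $L^\sharp$ has these properties too. Applying \eqref{eqn: reduction} to $L^\sharp$ at the level $y+9\sigma/a$, together with Proposition \ref{prop: translate} at that level, gives
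$$\PP[\Gamma^\sharp>y+9\sigma/a]\le\PP[\Gamma>y]+Ce^{-ca}+o(1).$$
By \eqref{eqn: anticoncentration}, the limit superior of the absolute difference is at most $Cd^{1/4}/a$. In both cases, let $a\to\infty$.
\end{proof}

\subsection{Loss of Definiteness}

We return to pencils and to the original units.

\begin{cor}\label{cor: threshold}
Let $(A,B)$ be definite, let $W$ attain the minimum in \eqref{eqn: mu_c}, and put $R=\tr W/\sigma(W)$. Then $R\ge\sqrt n\,\gamma(A,B)/(2\mu_c)\ge1$. With probability at least $1-Ce^{-cR|\mu-\mu_c|/\mu}$, the following hold.
\begin{enumerate}
\item If $\mu<\mu_c$, then $\gamma(\widetilde A,\widetilde B)\ge\frac14(1-\mu/\mu_c)\,\gamma(A,B)$.
\item If $\mu>\mu_c$, then $(\widetilde A,\widetilde B)$ is not definite.
\end{enumerate}
\end{cor}
\begin{proof}
We have $R\ge\tr W$ and $2\mu_c\tr W/\sqrt n=|\mathbf m(W)|\ge\gamma(A,B)$. A rank-one weight in \eqref{eqn: mu_c} shows $2\mu_c\le\sqrt n\,\gamma(A,B)$. This proves the bounds on $R$.

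For (2), scale so that $\mu=\sqrt n$. Then $J(W)=-2(1-\mu_c/\mu)\tr W$, and Corollary \ref{cor: upper} applies with $x=2R(1-\mu_c/\mu)$.

For (1), scale so that $\mu_c=\sqrt n$. At this noise level, $W=W_*$ and $\gamma_*=0$. With $H=H(u_*)$, the equation $\ell(H)=0$ says that $s=\tr W$. Hence $\lmin(H)>\tr W\ge\gamma(A,B)/2$. Put $t=\mu/\mu_c$. By concavity,
$$\gamma(\widetilde A,\widetilde B)\ge\lmin(H+tG)\ge(1-t)\tr W-t\sigma(W)\chi,$$
with $G$ standard and $\chi$ as in Section \ref{section: one matrix}. The claim holds unless $\chi>R(1-t)/(2t)$, and \eqref{eqn: tails} bounds the probability of that event.
\end{proof}

In particular, for $n\ge2$ and $\mu\le\mu_c/(C\log n)$, the perturbed pencil keeps a constant fraction of $\gamma(A,B)$ with probability at least $1-1/n$. This can exceed the noise level allowed in \cite{DDS} by a factor of order $\sqrt n/\log n$.

\section{Examples}\label{section: examples}

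\paragraph{A transition between the two laws.}
Fix $0<a<1$ and $\mu>0$, and let $n\to\infty$. Take $A=\diag(a,1,\ldots,1)$, and let $B$ be any Hermitian matrix with zero diagonal. The weight of $A/\tau$ is diagonal, so it satisfies $\tr(BW^2)=0$ and equals $W_*$. Solving for it gives the following.
\begin{itemize}
\item If $\mu<1-a$, then $w_1^2\to1-\mu^2/(1-a)^2$ and $\alpha_*\to1$. Also $\gamma_*+2\sigma_*=a-\mu^2/(1-a)+O(1/n)$. Hence
$$\widetilde\gamma\simeq\Big(a-\frac{\mu^2}{1-a}+\frac{\mu}{\sqrt n}\sqrt{1-\frac{\mu^2}{(1-a)^2}}\;g_1\Big)_+.$$
\item If $\mu>1-a$, then $\alpha_*=O(n^{-1/3})$ and $\gamma_*=1-2\mu+O(1/n)$. Hence
$$\widetilde\gamma\simeq\big(1-2\mu-\mu n^{-2/3}\,\TW\big)_+.$$
\end{itemize}
For $\lmin(\widetilde A)$ these asymptotics are classical \cite{Peche}. Theorem \ref{thm: main} shows that maximizing over $\theta$ does not change them, however large $B$ is. For $a>1/2$ and $\mu=1/2$, the perturbed pencil is definite with limiting probability $\PP[\TW<0]\approx0.97$.

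\paragraph{A corner near the origin.}
The experiment in \cite[Section 3.3]{DDS} uses simultaneously diagonalizable matrices with one small shared eigenvalue. To model it, fix $n\ge2$ and points $z_1,\ldots,z_n$ in the open right half plane. Take $A+iB=\diag(\tau z_1,z_2,\ldots,z_n)$ and let $\tau\to0$. Then $m=O(\tau)$, which forces $W_*\to\diag(1,0,\ldots,0)$ and $\alpha_*\to1$.

Identify ${\mathbb C}$ with $\R^2$. The function $\ell(H(u)/\tau)+2$ is at most $\lmin(H(u)/\tau)$, and it tends to $u\cdot z_1$ when $u\cdot z_j>0$ for all $j\ge2$. Theorem \ref{thm: main}(3) therefore gives, in law,
$$\widetilde\gamma/\tau\to\dist\big(0,\ z_1+g+\operatorname{cone}(z_2,\ldots,z_n)\big).$$
This limit has an atom at zero and depends on both coordinates of $g$. Thus the form of the law involving $\mathcal N$ is needed when a corner of the numerical range lies within $O(\mu/\sqrt n)$ of the origin.

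\paragraph{The intermediate regime.}
Let $n=2$, $A=I$ and $\tau\to0$, and take either $B=0$ or $B=\diag(1,-1)$. In both cases $W_*=I/\sqrt2$, $\gamma_*=1-2\sqrt2\,\tau$ and $\alpha_*=2^{-1/3}$. Expanding \eqref{eqn: crawford} near $\theta=0$ shows that $(\widetilde\gamma-1)/\tau$ tends in law to $\max_{t\in\R}\lmin(G+tB)$. In terms of independent standard normal variables, the two limits are
$$\frac{g_0-\sqrt{g_1^2+g_2^2+g_3^2}}{\sqrt2}\qquad\text{and}\qquad\frac{g_0-\sqrt{g_1^2+g_2^2}}{\sqrt2}.$$
They differ, and neither is Gaussian. So a Gaussian law can fail for arbitrarily small noise, and $W_*$ need not determine the law when $\alpha_*$ stays away from $0$ and $1$.

\section{Conclusion}\label{section: conclusion}

We have shown that the convex program \eqref{eqn: program} gives the location, scale and critical noise level for the Crawford number of any definite pencil under GUE perturbation. It also gives the limit law when its optimizer is spread out or has one dominant eigenvalue. We leave three problems open.
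\begin{enumerate}
\item Classify the limit laws when $\alpha_*$ stays away from $0$ and $1$. By the last example, they must involve the matrices $H(u)$ with $u$ orthogonal to $u_*$.
\item Treat other noise models. Section \ref{section: one matrix} relies on exact formulas for the GUE and covers neither real symmetric noise nor the diagonal perturbations of \cite{DDS}.
\item Find how fast $d$ may grow before the Tracy--Widom law fails. We have not optimized the exponent $1/100$.
\end{enumerate}

\appendix

\section{The Eigenpair Formula}\label{section: appendix}

This appendix proves Proposition \ref{prop: formula}. We split off one eigenpair and average the remaining determinant, a strategy used for non-Hermitian matrices in \cite{Fyodorov}. After replacing $H$ by $H-\lambda$ and changing basis, we may assume that $\lambda=0$ and $H=\diag(h_1,\ldots,h_n)$.

\paragraph{Splitting off an eigenpair.}
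Parametrize a Hermitian matrix with a marked eigenpair as $X=\lambda xx^H+Y$, where $x$ is a unit vector taken up to phase and $Y$ is Hermitian on $x^\perp$. With respect to the Frobenius metric, the Jacobian is $2^{n-1}\det(Y-\lambda)^2$ and the density of $H+G$ is $(2\pi)^{-n^2/2}e^{-\|X-H\|_F^2/2}$. Projective space has volume $\pi^{n-1}/(n-1)!$. Let $H_x$ be the compression of $H$ to $x^\perp$. At $\lambda=0$,
$$\|X-H\|_F^2=2x^HH^2x-(x^HHx)^2+\|Y-H_x\|_F^2.$$
The density we want is therefore
\begin{equation}\label{eqn: split}
\frac1{\sqrt{2\pi}\,(n-1)!}\,\EE_x\Big[P(x)\,e^{-x^HH^2x+(x^HHx)^2/2}\;\EE\det(H_x+G')^2\Big],
\end{equation}
where $x$ is uniform on the unit sphere and $G'$ is standard of order $n-1$. Since $\det(H_x-z)=\det(H-z)\,x^H(H-z)^{-1}x$, Theorem \ref{thm: duality} gives
\begin{equation}\label{eqn: numerator}
\EE\det(H_x+G')^2=\frac1{4\pi}\iint(z_3-z_4)^2\Delta_0(z_3)\Delta_0(z_4)\;x^HR_3x\;x^HR_4x\,dz_3\,dz_4.
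\end{equation}
Fix $z_3,z_4$ and put $\widehat P(x)=P(x)\,x^HR_3x\;x^HR_4x$. It remains to average over $x$.

\paragraph{Averaging over the sphere.}
For diagonal $M\succ0$ and $\omega>0$, polar coordinates give
$$\int_0^\infty\frac{r^{n-1}}{(n-1)!}\,\EE_x\big[\widehat P(\sqrt rx)e^{-rx^HMx}\big]e^{-\omega r}\,dr=\frac{\langle\widehat P\rangle_{(M+\omega)^{-1}}}{\det(M+\omega)}.$$
The right side is a rational function of $\omega$ that vanishes at infinity. Inverting the Laplace transform at $r=1$,
\begin{equation}\label{eqn: laplace}
\frac{\EE_x[\widehat P(x)e^{-x^HMx}]}{(n-1)!}=\frac1{2\pi i}\oint e^\omega\,\frac{\langle\widehat P\rangle_{(M+\omega)^{-1}}}{\det(M+\omega)}\,d\omega,
\end{equation}
where the loop surrounds all poles. By analyticity, \eqref{eqn: laplace} holds for every complex diagonal $M$.

Now write
$$e^{(x^HHx)^2/2}=\frac1{\sqrt{2\pi}}\int_{\R+2i}e^{-t^2/2+t\,x^HHx}\,dt$$
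and apply \eqref{eqn: laplace} with $M=H^2-tH$. Substitute $\omega=z_1z_2$ with $z_2=t-z_1$. Then
$$M+\omega=(H-z_1)(H-z_2),\qquad e^{\omega-t^2/2}=e^{-z_1^2/2-z_2^2/2},\qquad d\omega=(z_2-z_1)\,dz_1.$$
Because $t$ is not real, the map $z_1\mapsto\omega$ is conformal near each $h_j$ and sends the distinct $h_j$ bijectively to the poles. The loop in $\omega$ can thus be replaced by a thin loop in $z_1$ around the spectrum of $H$. Exchanging the two integrals and moving $z_2$ to $\R+i$, we obtain
\begin{equation}\label{eqn: denominator}
\frac{\EE_x[\widehat P(x)e^{-x^HH^2x+(x^HHx)^2/2}]}{(n-1)!}=\frac1{\sqrt{2\pi}}\,\frac1{2\pi i}\oint dz_1\int_{\R+i}dz_2\,\frac{(z_2-z_1)\langle\widehat P\rangle_{R_1R_2}}{\Delta_0(z_1)\Delta_0(z_2)}.
\end{equation}
The integrand has Gaussian decay along horizontal lines, so the loop opens into $\R-i$ and the reverse of $\R+i$. The latter contributes nothing, because the integrand is antisymmetric in $(z_1,z_2)$. Combining \eqref{eqn: split}, \eqref{eqn: numerator} and \eqref{eqn: denominator} proves the formula. \qed

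\end{document}
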